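# Parameterized Complexity of MAP Inference in Latent Dirichlet Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the number of topics $T$ governs the complexity of finding the maximum a posteriori (MAP) assignment of topics to the $N$ words of a document in Latent Dirichlet Allocation (LDA). This problem was known to take polynomial time with boundedly many topics and to be NP-hard with many. First, we prove that it is W[1]-hard in $T$ for every Dirichlet hyperparameter. Unless FPT = W[1], any unbounded growth in the number of topics therefore rules out polynomial time. Hardness holds even for approximating the MAP probability within a factor $\exp(N^{1-\delta})$, and even when the topics are almost disjoint. This is tight in two senses: the approximation problem is W[1]-complete, and a factor $\exp(N^{1-o(1)})$ is fixed-parameter tractable. Next, we give an exact algorithm that is fixed-parameter tractable on every slightly perturbed instance. On documents drawn from a model with enough anchor words, it takes $2^{O(T)}N\log N$ operations. Finally, we show that with many topics the problem is NP-hard even on such documents.

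## 1 Introduction

Latent Dirichlet Allocation [Blei et al., 2003] explains each word of a document by one of $T$ topics. Once the topics have been learned, a basic task is to label the $N$ words of a new document with their jointly most probable topics. In this paper we ask how many topics it takes to make this task hard.

Sontag and Roy [2011] settled the two extremes. If the MAP assignment uses at most $\tau$ topics, it can be found in time $O((NT)^\tau(N+\tau)^3)$. In general the problem is NP-hard for every hyperparameter $\alpha>0$. Their reduction adapts work of Halperin and Karp [2005] on minimum entropy set cover, and its documents use $\Omega(N)$ topics. Repeating words makes these documents longer, but they still have only $O(T)$ distinct words and can be solved in time $f(T)N^{O(1)}$. So the reduction is consistent with an algorithm running in time $2^TN^{O(1)}$ on all inputs.

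Two questions remain. First, must the exponent of $N$ grow with the number of topics, even if we accept an approximate answer? Second, as Sontag and Roy asked, do natural instances have structure that the hard ones lack?

Our main result, Theorem 4, strengthens their NP-hardness theorem by encoding $k$-Clique in a model with only $k+1$ topics. It allows an error of $N^{1-\delta}$ in the log posterior, for any fixed $\delta>0$. Theorems 3 and 7 show that the error and the complexity class are both the right ones. The hard instances look benign: each topic puts 99% of its mass on a word of its own, and the document may be sampled from the uniform mixture of the topics. However, we show that these same topics become tractable once the mixing proportions are drawn from the Dirichlet prior.

## 2 The MAP assignment of topics to words

A model consists of distributions $\Psi_1,\dots,\Psi_T$ on a dictionary. To generate a document, draw $\theta\sim\mathrm{Dir}(\alpha,\dots,\alpha)$, and for each $i\in[N]$ draw $z_i\sim\theta$ and $w_i\sim\Psi_{z_i}$. We call the positions $i$ *tokens* and the dictionary entries *words*. An *anchor word* has positive probability in only one topic [Arora et al., 2012]. The model has *anchor mass* $\gamma$ if every topic gives total probability at least $\gamma$ to its anchor words.

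Let $l_{it}=\log\Psi_t(w_i)$, and let $n_t$ be the number of tokens that $z$ assigns to topic $t$. Up to an additive constant, $\log\Pr(z\mid\mathbf w)$ equals

$$\Phi(z)=\sum_t F(n_t)+\sum_i l_{iz_i},\qquad F(a)=\log\frac{\Gamma(a+\alpha)}{\Gamma(\alpha)}=\sum_{j=0}^{a-1}\log(j+\alpha). \tag{1}$$

Write $\Phi^*=\max_z\Phi(z)$. The *error* of $z$ is $\Phi^*-\Phi(z)$, so error $\Delta$ means a factor $e^{\Delta}$ in posterior probability. Given an instance and a rational threshold $V$, the problem WORD-LDA$(\alpha,\Delta)$ is to distinguish $\Phi^*\ge V$ from $\Phi^*<V-\Delta$. The case $\Delta=0$ is exact inference.

Throughout, $\alpha>0$ is a fixed rational on which constants may depend, and $N,T\ge2$. Probabilities are rational, the document is listed token by token, and every word has positive probability in some topic.

A problem is *fixed-parameter tractable* (FPT) if it can be solved in time $f(T)$ times a polynomial in the input length, with $f$ computable. It is *W[1]-hard* if $k$-Clique reduces to it in FPT time with $T$ bounded by a computable function of $k$. It is *W[1]-complete* if there is also such a reduction in the other direction [Downey and Fellows, 1995].

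We use two elementary facts. First, by Stirling's formula, for $0\le a\le N$,

$$F(a)=a\log a-a+O(\log N),\qquad |F(a+1)-F(a)|=O(\log N). \tag{2}$$

Second, call an assignment *pure* if all tokens of the same word receive the same topic. If two topics split some tokens of one word, then $\Phi$ is convex in the number given to the first topic, so giving them all to one of the two is at least as good. Hence any assignment can be made pure in polynomial time without decreasing $\Phi$.

### 2.1 Approximate maximization with few topics

We begin with an algorithm, which replaces $F$ by a tangent as in the Concave-Convex Procedure [Yuille and Rangarajan, 2003]. For $\nu\in\{0,\dots,N\}^T$, the *rounding* $z^\nu$ gives each word $w$ to the topic maximizing $(\nu_t+\alpha)\Psi_t(w)$, with ties going to the lower index. A rounding costs $O(NT)$ arithmetic operations. Let $n(\nu)$ be its vector of counts.

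For integers $a,b\ge0$ define

$$D(a,b)=F(a)-F(b)-(a-b)\log(b+\alpha)=\sum_{\min(a,b)\le i<\max(a,b)}\left|\log\frac{i+\alpha}{b+\alpha}\right|, \tag{3}$$

and for vectors put $D(n,\nu)=\sum_tD(n_t,\nu_t)\ge0$. Finally, let

$$G(\nu)=\sum_i\max_t\big(l_{it}+\log(\nu_t+\alpha)\big)+\sum_t\big(F(\nu_t)-\nu_t\log(\nu_t+\alpha)\big). \tag{4}$$

**Lemma 1.** *Let $n^*$ be the counts of a MAP assignment. Then $\Phi^*=\max_\nu G(\nu)$, and for every $\nu$,*
$$0\le\Phi^*-\Phi(z^\nu)\le D(n^*,\nu)-D(n(\nu),\nu).$$

*Proof.* If $z$ has counts $n$, then $\Phi(z)-D(n,\nu)$ is the right side of Eq. 4 with the $i$th maximum replaced by the term $t=z_i$. Therefore
$$\Phi^*-D(n^*,\nu)\le G(\nu)=\Phi(z^\nu)-D(n(\nu),\nu)\le\Phi^*.$$
This gives the inequality, and taking $\nu=n^*$ gives the first claim. □

It is thus enough to guess $n^*$ approximately. For $h>0$, a *cell* of width $h$ is a nonempty set $\{a\in\{0,\dots,N\}: jh\le\sqrt a<(j+1)h\}$, where the integer $j\ge0$ is its *index*. Its *representative* is its largest element. Let $K=9+1/\alpha$.

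**Lemma 2.** *If $b$ represents the cell containing $a$, then $D(a,b)\le Kh^2$.*

*Proof.* For index $j\ge1$, Eq. 3 has $b-a$ terms, each at most $(b-a)/a$. So $D(a,b)\le(2j+1)^2h^4/(j^2h^2)\le9h^2$. For $j=0$ we have $D(a,b)\le\log(1+b/\alpha)+\log(b^b/b!)\le(1+1/\alpha)b$, and $b<h^2$. □

**Theorem 3.** *Suppose that some MAP assignment uses at most $\tau\le T$ topics. For $0<\epsilon\le1$, an assignment with error at most $\epsilon N$ can be found using $\binom T\tau\big(6\sqrt{K/\epsilon}\big)^\tau$ roundings.*

*Proof.* Let $h^2=\epsilon N/(K\tau)$. Try each set $A$ of $\tau$ topics, with $\nu_t=0$ outside $A$. On $A$, try all representatives whose indices satisfy $\sum_tj_t^2\le N/h^2=K\tau/\epsilon$. Return the best rounding.

Since $\sum_tn_t^*=N$, one trial uses a set $A$ containing the support of $n^*$, together with the cells of $n^*$. By Lemmas 1 and 2 its error is at most $K\tau h^2=\epsilon N$. The number of index vectors for each $A$ is at most
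$$e^\tau\Big(\sum_{j\ge0}e^{-\epsilon j^2/K}\Big)^\tau\le e^\tau\big(1+\sqrt{K/\epsilon}\big)^\tau\le\big(6\sqrt{K/\epsilon}\big)^\tau.\qquad\square$$

We may always take $\tau=T$. If $\epsilon=N^{-o(1)}$, with a computable rate of convergence, then $\epsilon^{-T/2}\le N$ once $N$ exceeds a function of $T$. So *error $N^{1-o(1)}$ is fixed-parameter tractable*. Lemma 1 also gives an exact algorithm: try all of the at most $\binom T\tau\binom{N+\tau-1}{\tau-1}$ candidates for $n^*$.

### 2.2 Inference is W[1]-hard in the number of topics

We now show that this error cannot be reduced by any fixed power of $N$. Let $\bar\Psi=\frac1T\sum_t\Psi_t$ be the uniform mixture of the topics.

**Theorem 4.** *For all $\alpha>0$ and $0<\delta<1$, WORD-LDA$(\alpha,N^{1-\delta})$ is W[1]-hard with parameter $T$. Specifically, $k$-Clique reduces in polynomial time to instances with $T=k+1$ in which*

*(a) the anchor mass is $0.99$;*

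*(b) every other word has positive probability in exactly two topics, and these probabilities are within a factor $1.01$;*

*(c) the word frequencies of the document are exactly $\bar\Psi$.*

*Under randomized reductions, the document may instead consist of $N$ independent draws from $\bar\Psi$.*

*Proof.* The words shared by two topics will carry an integer flow between them. The prior rewards unbalanced counts, and the likelihood charges for each flow. We tune the two so that they cancel precisely when the flows are differences of a potential. A small extra charge then forces the potential to describe a clique.

Take a graph on $[q]$ and $2\le k\le q$. By adding isolated vertices, we may assume that $q$ exceeds any given constant. Number the topics $0,\dots,k$.

Encode vertex $v$ by $\chi(v)=2qv^2+v$. A nonzero difference $\chi(v)-\chi(u)$ determines the pair $(u,v)$: its residue modulo $2q$ gives $v-u$, and the rest gives $v^2-u^2$. For $1\le t\le k$ and $1\le s<t$, let
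$$A_{0t}=\{\chi(v):v\in[q]\},\qquad A_{st}=\{\chi(v)-\chi(u): u,v\text{ adjacent}\}.$$
Let $M=4q^3$, so that all these sets lie strictly between $-M$ and $M$. For $0\le s<t\le k$ define
$$c_{st}(f)=f^2+\mathbb I[f\notin A_{st}],\qquad g_{st}(j)=c_{st}(j)-c_{st}(j-1)\quad(-M<j\le M).$$
The second difference of $f^2$ is $2$, and that of an indicator is at least $-2$. So $g_{st}$ is nondecreasing. Also $|g_{st}(j)|\le2M$, and $\sum_jg_{st}(j)=0$ because $c_{st}(\pm M)=M^2+1$.

Set $P=100T^5M^3$ and $\kappa=T/(4P)$. For each $s<t$ and $-M<j\le M$, create a *shared word* $w=(s,t,j)$ with
$$\Psi_s(w)=\frac{1+\kappa g_{st}(j)}{2P},\qquad\Psi_t(w)=\frac{1-\kappa g_{st}(j)}{2P},$$
and probability zero in the other topics. Each topic has shared mass exactly $kM/P$, and puts the remainder on one anchor word.

Let $r=P^{\lceil8/\delta\rceil}$; any larger integer also works. The document has $r$ tokens of each shared word and $r(P-kM)$ tokens of each anchor word. Then $N=TPr$, and (a)–(c) hold.

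The gap will be measured by $\Lambda=r/(2TP)=N/(2T^2P^2)$. Since $20T^2\le P\le N^{\delta/8}$,
$$\Lambda\ge10N/P^3\ge10\max\{N^{1-\delta},N^{5/8}\}. \tag{5}$$
Define
$$V_0=N\log(rP)-N+Tr(P-kM)\log\Big(1-\frac{kM}P\Big)-rTkM\log(2P)+\frac{rT}{2P}\binom T2(M^2+1).$$

**Lemma 5.** *If the graph has a $k$-clique, then $\Phi^*\ge V_0-\Lambda/20$. Otherwise $\Phi^*\le V_0-19\Lambda/20$.*

*Proof of Lemma 5.* Consider a pure assignment of finite value. Let $S_{st}$ be the set of $j$ such that $(s,t,j)$ goes to $t$, and write $|S_{st}|=M+f_{st}$. Then
$$n_t=r(P+d_t),\qquad d_t=\sum_{s<t}f_{st}-\sum_{u>t}f_{tu},$$
where $\sum_td_t=0$ and $|d_t|\le TM$.

For $|y|\le\frac12$ we have $|(1+y)\log(1+y)-y-y^2/2|\le|y|^3$. Taking $y=d_t/P$ and using Eq. 2,
$$\Big|\sum_tF(n_t)-\Big(N\log(rP)-N+\frac r{2P}\|d\|^2\Big)\Big|\le\frac{rT^4M^3}{P^2}+O(T\log N). \tag{6}$$

In the likelihood, replace each $\log(1\pm\kappa g)$ by $\pm\kappa g$. There are at most $rT^2M$ shared tokens, and each incurs an error of at most $(\kappa g)^2\le(TM/P)^2$. The total is at most $rT^4M^3/P^2$. Since $\sum_jg_{st}(j)=0$, the linear terms for the pair $s<t$ add up to
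$$-2\kappa r\sum_{j\in S_{st}}g_{st}(j)\le-\frac{rT}{2P}\big(c_{st}(f_{st})-M^2-1\big). \tag{7}$$
The inequality holds because $g_{st}$ is nondecreasing, and it is an equality when $S_{st}=\{j:j\le f_{st}\}$.

The errors sum to at most $\Lambda/25+O(T\log N)$. By Eq. 5 and $T\le N^{1/8}$, this is at most $\Lambda/20$ for large $q$. As $rT/(2P)=T^2\Lambda$, we obtain
$$\Phi(z)\le V_0-T^2\Lambda\,\mathcal E(f)+\frac\Lambda{20},\qquad\mathcal E(f)=\sum_{s<t}c_{st}(f_{st})-\frac{\|d\|^2}T. \tag{8}$$
When equality holds in Eq. 7 for all pairs, we also have $\Phi(z)\ge V_0-T^2\Lambda\,\mathcal E(f)-\Lambda/20$.

Put $x=d/T$. Then $\sum_{s<t}f_{st}(x_t-x_s)=\langle d,x\rangle=\|d\|^2/T$. Because $\sum_tx_t=0$, we also have $\sum_{s<t}(x_t-x_s)^2=T\|x\|^2=\|d\|^2/T$. Consequently
$$\mathcal E(f)=\sum_{s<t}\big(f_{st}-(x_t-x_s)\big)^2+\sum_{s<t}\mathbb I[f_{st}\notin A_{st}]. \tag{9}$$
In particular, $T^2\mathcal E(f)$ is a nonnegative integer.

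Suppose $\mathcal E(f)=0$. Then for each $t\ge1$ there is a vertex $v_t$ with $x_t-x_0=f_{0t}=\chi(v_t)$. For $1\le s<t$ it follows that $\chi(v_t)-\chi(v_s)=f_{st}\in A_{st}$. This difference is nonzero and determines its two vertices, so $v_s$ and $v_t$ are adjacent. Thus, if there is no $k$-clique, then $T^2\mathcal E(f)\ge1$ always, and Eq. 8 gives the second claim.

Conversely, let $v_1,\dots,v_k$ be a clique. Put $y_0=0$, $y_t=\chi(v_t)$, $f_{st}=y_t-y_s$ and $S_{st}=\{j:j\le f_{st}\}$. Then $d_t=Ty_t-\sum_sy_s$, so $x_t-x_s=f_{st}$ and $\mathcal E(f)=0$. This gives the first claim. □

It remains to treat sampled documents and to choose the threshold. The dictionary has at most $T^2M\le P$ words. Let $X_w$ count the occurrences of $w$ in $N$ draws from $\bar\Psi$. Then
$$\mathbb E\sum_w|X_w-\mathbb EX_w|\le\sum_w\sqrt{\mathbb EX_w}\le\sqrt{PN}\le N^{9/16}.$$
So with probability at least $0.99$, the sample differs from our document in at most $100N^{9/16}$ tokens, up to order.

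Every nonzero word probability is at least $1/(4P)$. Together with Eq. 2, this shows that replacing one token changes $\Phi^*$ by $O(\log N)$. By Eq. 5, the total change is at most $\Lambda/20$ for large $q$.

For either document, then, a clique gives $\Phi^*\ge V_0-\Lambda/10$, and its absence gives $\Phi^*\le V_0-9\Lambda/10$. Since $N^{1-\delta}\le\Lambda/10$, any rational $V$ within $1$ of $V_0-\Lambda/2$ completes the reduction. □

The construction depends on $\alpha$ only through the requirement that $q$ be large, so it works for irrational $\alpha$ too. It runs in polynomial time, and so Theorem 4 contains Theorem 1 of Sontag and Roy [2011]. Since $N=q^{O(1/\delta)}$, an algorithm running in time $f(T)N^{o(T)}$ would solve $k$-Clique in time $f(k+1)q^{o(k)}$. We also obtain the exact boundary of polynomial time.

**Corollary 6.** *Assume* FPT $\ne$ W[1], *and let $\rho$ be computable and nondecreasing. MAP inference on instances with $T\le\rho(N)$ takes polynomial time if and only if $\rho$ is bounded. The same holds if error $N^{1-\delta}$ is allowed, or if $\rho(N)$ bounds only the number of topics in a MAP assignment.*

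*Proof.* For bounded $\rho$, use the exact algorithm of Section 2.1. For unbounded $\rho$, increase $r$ in the reduction until $\rho(N)\ge k+1$. The instance has size $f(k)q^{O(1)}$, so a polynomial-time algorithm would put Clique in FPT. □

### 2.3 Approximate inference is no harder than Clique

The next result applies to arbitrary topics, in which a word may be shared any number of times.

**Theorem 7.** *Fix $0<\delta<1$. If $1\le\Delta(N)\le N^{1-\delta}$, then WORD-LDA$(\alpha,\Delta)$ is W[1]-complete with parameter $T$.*

*Proof.* By Theorem 4, it suffices to reduce the case $\Delta=1$ to Clique. We use $\Phi^*=\max_\nu G(\nu)$, and show that after preprocessing, $G$ can be evaluated in a number of steps depending only on $T$.

Replace each $l_{it}=-\infty$ by a finite value too low to attain a maximum in Eq. 4. Round the numbers $l_{it}$, $\log(a+\alpha)$ and $F(a)-a\log(a+\alpha)$ to adjacent multiples of $1/(8N+4T)$. The resulting function $\tilde G$ is within $1/4$ of $G$. So it is enough to decide whether $\tilde G(\nu)\ge V-\frac12$ for some $\nu$. After scaling, all the rounded numbers are integers of polynomial magnitude.

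For each ordered pair $(t,s)$, sort the tokens by the rounded value of $l_{is}-l_{it}$. The tokens on which $t$ beats $s$, with ties going to the lower index, form a prefix of this list. Its length depends only on $(\nu_t,\nu_s)$. The tokens won by $t$ are therefore an intersection of $T-1$ prefixes. To evaluate $\tilde G$, we need the size of this intersection and the sum of $l_{it}$ over it.

We answer these queries in the manner of Bentley and Maurer [1980]. Let $B=\lfloor N^{1/T}\rfloor+1$, and number the positions in each list from $0$. Call an interval *basic* if it has the form $[xB^{j+1},\,xB^{j+1}+yB^j)$ with integers $0\le j<T$, $0\le y<B$ and $0\le x\le N$. Writing its length in base $B$ splits any prefix into $T$ disjoint basic intervals, some possibly empty. So the tokens won by $t$ split into $T^{T-1}$ intersections of basic intervals, one interval from each list.

A position lies in at most $TB$ basic intervals. Hence at most $N(TB)^{T-1}\le(2T)^TN^2$ tuples of basic intervals have a nonempty intersection. Store these tuples in a trie, with the size and the sum at each leaf. Send every missing branch to a null node holding zeros.

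The test $\tilde G(\nu)\ge V-\frac12$ is now a straight-line program of $T^{O(T)}$ steps on the inputs $\nu_1,\dots,\nu_T$. Each step, including arithmetic, is a function of at most two earlier values. Its table can be listed in time $T^{O(T)}$ times a polynomial. Create a vertex for each row of each step's table, keeping only accepting rows for the last step. Join rows of different steps when they agree on all shared variables. There is a clique with one vertex per step exactly when the program accepts some $\nu$. □

## 3 MAP inference on random instances

The reduction relies on a delicate cancellation between prior and likelihood. Theorem 4 shows that the cancellation survives random sampling of the words. In this section we show that it does not survive random reweighting of the topics.

### 3.1 Exact maximization by pruning

A *box* of width $h$ is a product of $T$ cells, and its representative $\nu$ is the vector of their representatives. By Lemmas 1 and 2, the box containing $n^*$ satisfies
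$$D(n(\nu),\nu)\le KTh^2. \tag{10}$$
This condition can be tested with one rounding, without knowing $n^*$ or $\Phi^*$. It suggests the following algorithm, which we call PRUNE.

> $h\leftarrow$ the least power of two exceeding $\sqrt N$
> $\mathcal B\leftarrow$ the set containing the single box of width $h$
> **while** $h>1/(2\sqrt N)$ **do**
> &emsp; halve $h$, and split each box of $\mathcal B$ into its at most $2^T$ boxes of width $h$
> &emsp; discard the boxes that violate Eq. 10
> **end while**
> **return** the best $z^\nu$ over the representatives $\nu$ of boxes in $\mathcal B$

The box containing $n^*$ is never discarded, and the final cells are singletons. So by Lemma 1, PRUNE returns a MAP assignment on every input.

The test need not be evaluated exactly. We only require that boxes satisfying Eq. 10 are kept and that those with $D(n(\nu),\nu)>2KTh^2$ are discarded. Let $Z_h$ count the boxes of width $h$ with $D(n(\nu),\nu)\le2KTh^2$. PRUNE performs $O(2^T\sum_hZ_h)$ roundings, where the sum has $O(\log N)$ terms.

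**Lemma 8.** *There is a constant $K_1$ such that, for every $h$ and every $n\in\{0,\dots,N\}^T$, at most $K_1^T$ boxes of width $h$ have $D(n,\nu)\le2KTh^2$.*

*Proof.* Apply $|\log(x/y)|\ge|x-y|/\max(x,y)$ to Eq. 3. For $a\notin\{b,b+1\}$, this gives
$$D(a,b)\ge\frac{(a-b)^2}{4(\max(a,b)+\alpha)}\ge\frac{(\sqrt a-\sqrt b)^2}{4(1+\alpha)}.$$
Each interval $[jh,(j+1)h)$ contains $\sqrt b$ for at most one representative $b$. Summing over representatives,
$$\sum_be^{-D(a,b)/h^2}\le2+2\sum_{j\ge0}e^{-j^2/(4+4\alpha)}=:K_0.$$
The number of boxes in question is at most $e^{2KT}\sum_\nu e^{-D(n,\nu)/h^2}\le(e^{2K}K_0)^T$. □

### 3.2 Random topic weights make inference tractable

Our first bound is a smoothed analysis [Spielman and Teng, 2004] and assumes nothing about the topics or the document. Draw $\xi_1,\dots,\xi_T$ independently and uniformly from $[0,\sigma]$, and replace $l_{it}$ by $l_{it}-\xi_t$. In other words, each topic moves a small random fraction of its mass to a word outside the document.

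**Theorem 9.** *There is a constant $C$ such that, for every instance and $0<\sigma\le1$, PRUNE solves the perturbed instance exactly using at most $(C\sigma^{-1}\log N)^T\log N$ roundings in expectation.*

*Proof.* For $u\in\mathbb R^T$, let $m(u)$ be the counts obtained by giving token $i$ to the topic maximizing $l_{it}+u_t$ in the original instance. In the perturbed instance, $n(\nu)=m(u)$ with $u_t=\log(\nu_t+\alpha)-\xi_t$. This $u$ is uniform on a cube of side $\sigma$ inside $U=[\log\alpha-1,\log(N+\alpha)]^T$. By Lemma 8,
$$\mathbb EZ_h\le\sigma^{-T}\int_U\#\{\nu:D(m(u),\nu)\le2KTh^2\}\,du\le\Big(\frac{K_1(1+\log(1+N/\alpha))}\sigma\Big)^T.\qquad\square$$

The expected cost is thus FPT whenever $\sigma=N^{-o(1)}$. This range is also tight. For $\sigma=N^{-\delta}$, a MAP assignment of the perturbed instance has error at most $N^{1-\delta}$ in the original. By Theorem 4, finding one in expected FPT time would give a randomized FPT algorithm for Clique.

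Next we leave the topics unperturbed and let the model supply the randomness.

**Theorem 10.** *Suppose the model has anchor mass $\gamma>\frac12$, and let $\beta=2\gamma-1$. Alternatively, suppose it has anchor mass $\gamma>0$ and no word has positive probability in more than two topics, and let $\beta=\gamma$. With probability at least $1-\eta$ over a document generated by the model, PRUNE uses at most*
$$(C/\beta)^T\,\eta^{-2/\min(\alpha,1)}\log N$$
*roundings, where $C$ depends only on $\alpha$.*

*Proof.* Fix $\nu$. Let $Q_{st}$ be the probability that a word drawn from $\Psi_s$ is given to $t$ by the rounding rule for $\nu$. The rows of $Q$ sum to one. Given $\theta$, the vector $n(\nu)$ is multinomial with probabilities $Q^\top\theta$.

We claim that $|\det Q|\ge\beta^T$. Anchor words always go to their own topic. So in the first case $Q_{ss}-\sum_{t\ne s}Q_{st}\ge2\gamma-1$. In the second case, let $p_t=\nu_t+\alpha$. A word $w$ given to $t$ has at most one other topic $s$, and $p_s\Psi_s(w)\le p_t\Psi_t(w)$. Hence the matrix $Q'_{st}=p_sQ_{st}/p_t$, which is similar to $Q$, satisfies $Q'_{tt}-\sum_{s\ne t}Q'_{st}\ge\gamma$. In both cases Gershgorin's theorem shows that every eigenvalue has modulus at least $\beta$, which proves the claim.

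Suppose for now that $\theta$ is uniform on the simplex, while the algorithm still uses $\alpha$. The map $\theta\mapsto Q^\top\theta$ takes the simplex into itself. It preserves the sum of the coordinates, so its Jacobian on the simplex is $|\det Q|$. Thus $Q^\top\theta$ has density at most $\beta^{-T}$ relative to the uniform distribution. A multinomial with uniformly distributed probabilities is uniform on count vectors. Therefore, for each of the $\binom{N+T-1}{T-1}$ count vectors $n$,
$$\Pr(n(\nu)=n)\le\beta^{-T}\Big/\binom{N+T-1}{T-1}.$$
Sum this over the pairs $(n,\nu)$ with $D(n,\nu)\le2KTh^2$. Lemma 8 gives $\mathbb EZ_h\le(K_1/\beta)^T$. So the expected number of roundings is at most $R=O((2K_1/\beta)^T\log N)$.

To return to $\mathrm{Dir}(\alpha)$, write $\theta$ as a normalized vector of independent $\mathrm{Gamma}(\alpha)$ variables $y_t$. Their density relative to independent $\mathrm{Gamma}(1)$ variables is $\prod_t\big(y_t^{\alpha-1}/\Gamma(\alpha)\big)$. Let $\lambda=\min(\alpha,1)/2$. Since $(\alpha-1)/(1-\lambda)>-1$, each factor has a finite $L^{1/(1-\lambda)}$ norm $K_2$. By Hölder's inequality, every event $E$ satisfies
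$$\Pr\nolimits_\alpha(E)\le K_2^T\Pr\nolimits_1(E)^\lambda.$$
Let $E$ be the event that PRUNE uses more than $R(K_2^T/\eta)^{1/\lambda}$ roundings. Markov's inequality gives $\Pr_1(E)\le(\eta/K_2^T)^{1/\lambda}$, and so $\Pr_\alpha(E)\le\eta$. □

For constant $\beta$ and $\eta$, the cost is $2^{O(T)}N\log N$ arithmetic operations, which is polynomial up to $T=O(\log N)$. The topics of Theorem 4 satisfy both hypotheses. The same family of topics is therefore W[1]-hard when $\theta$ is the uniform vector, and tractable when $\theta$ is drawn from the prior.

### 3.3 Generated documents are NP-hard with many topics

The dependence on $T$ in Theorem 10 cannot be made polynomial. To show this we use minimum entropy set cover. Given a set system, a *cover* maps each element to a set containing it. Its *entropy* is that of the image of a uniformly random element.

Cardinal et al. [2008] prove that, for every $\epsilon>0$, it is NP-hard to approximate the minimum entropy within an additive $1-\epsilon$ nats. This holds even when all sets have the same size and all elements lie in the same number of sets. The constant below comes from their theorem. What we add is that the document may be drawn from the model.

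**Theorem 11.** *Fix $\alpha>0$, $0<\epsilon<1$ and a rational $\gamma\in[0,1)$. Unless* NP $\subseteq$ BPP, *there is no polynomial-time algorithm that, for every model with anchor mass $\gamma$ and every $N$, achieves error at most $(1-\epsilon)(1-\gamma)N$ with probability at least $\frac12$ on a generated document.*

*Proof.* Take such a regular system with $m$ sets and $q$ elements. Create $(mq)^5$ topics for each set. Each puts mass $\gamma$ on a new anchor word and spreads $1-\gamma$ uniformly over its set. Let $N=T=m(mq)^5$, and generate a document from the model. The Pólya urn does this in polynomial time.

Let $X_w$ be the count of word $w$. By regularity, $X_w/N$ has mean $(1-\gamma)/q$ for an element. It has mean $\gamma/T$ for a new anchor word. Conditioning on $\theta$ and using the Dirichlet covariance,
$$\sum_w\operatorname{Var}(X_w/N)\le\frac1N+\sum_w\frac{\sum_t\Psi_t(w)^2}{T(T\alpha+1)}\le\frac1N+\frac1{\alpha T}.$$
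Let $\zeta=(mq)^{-2}$. With probability $1-o(1)$ as $mq\to\infty$, every $X_w/N$ is within $\zeta$ of its mean. Assume this event. Then every element occurs, and the count $a_t$ of each new anchor word is at most $2\zeta N$.

Consider a pure assignment $z$ of finite value that gives $k_t$ elements to topic $t$. All such assignments have the same likelihood. Hence, up to a term independent of $z$, $\Phi(z)$ equals $\sum_{t:k_t>0}(F(n_t)-F(a_t))$. This sum has at most $q$ terms, and $|n_t-(1-\gamma)Nk_t/q|\le(k_t+2)\zeta N$. By Eq. 2,
$$\Phi(z)=\text{const}-(1-\gamma)N\,H(z)+O(q\zeta N\log N),\qquad H(z)=-\sum_t\frac{k_t}q\log\frac{k_t}q.$$
The error term is $o(N)$.

Every cover gives a pure assignment of the same entropy, by using one topic per set. Every pure assignment of finite value gives a cover of no greater entropy, by merging the topics of each set. So, after it is made pure, an assignment with error at most $(1-\epsilon)(1-\gamma)N$ yields a cover within $1-\epsilon+o(1)$ of the minimum entropy. Repeating and keeping the best cover amplifies the success probability, and the result of Cardinal et al. gives NP $\subseteq$ BPP. □

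## 4 Discussion

We have classified MAP word assignment in LDA by the number of topics. Assuming FPT $\ne$ W[1], the bounded regime found by Sontag and Roy is the only one with a worst-case polynomial algorithm. Errors from $1$ to $N^{1-\delta}$ are W[1]-complete, while error $N^{1-o(1)}$ is fixed-parameter tractable. Anchor words and randomly sampled tokens do not remove the hardness, but random topic weights do. None of our statements relies on the Exponential Time Hypothesis, which was recently reported to be false (see MIT Hardness Group et al. [2026]).

In related work on LDA, Breuer [2025] approximates a sparsity-constrained assignment problem in the limit $\alpha\to\infty$. Maennel [2020] computes posterior means exactly in time exponential in $N$, and Arora et al. [2016] estimate $\theta$ for well-conditioned topics. These results concern objectives other than Eq. 1.

The closest hardness results are geometric. Froese et al. [2025] prove W[1]-hardness in the dimension for zonotope non-containment. Das et al. [2026] and Dewasurendra and Jayawardhana [2026] do so for norm maximization over zonotopes, which our objective resembles to second order. Those reductions are free to choose their generators. In LDA, moving a token always changes the counts by a difference of two unit vectors, and Eq. 9 is what lets us work within this restriction. The encoding $\chi$ is a Sidon set, a standard device in reductions from Clique.

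On the algorithmic side, Eq. 1 is a concave production-transportation problem, which Tuy et al. [1996] solve for a fixed number of factories. Theorem 3 follows the idea of approximating separable costs by tangents [Magnanti and Stratila, 2004]. Kelner and Nikolova [2007] give a smoothed analysis of low-rank quasi-concave minimization under a different perturbation. Our count of surviving boxes is a discrete analogue of the Kac–Rice method.

Several questions remain. We have not determined the best exponent of $N$ as a function of $T$, and Theorem 7 does not cover $\Delta=0$. We also do not know whether the anchor assumptions in Theorem 10 are needed. It would be interesting to learn whether documents drawn from an arbitrary LDA model are fixed-parameter tractable, or whether linearly dependent topics can keep them W[1]-hard.
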